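\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\newcommand{\E}{\mathrm{E}}
\newcommand{\Hb}{\overline{H}}
\newcommand{\Db}{\overline{\Delta}}
\newcommand{\db}{\bar{d}_n}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\cyc}{\bm{\Theta}}
\newcommand{\past}{X_{-\infty}^{0}}
\newcommand{\step}[2]{\stackrel{\mathrm{(#1)}}{#2}}
\newcommand{\head}[1]{\smallskip\noindent\underline{\it #1:}\ }

\begin{document}

\title{Stationary Source Encryption with a Memoryless Key of Minimal Entropy: Perfect Secrecy Characterizes Bernoulli Sources}
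\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Shannon cipher system for a stationary ergodic source and an independent memoryless key, both with finite alphabets and known laws. The ciphers are stationary codes, which may read unbounded windows, and decryption must be exact with probability one. We determine the least mutual information between the entire plaintext and the entire ciphertext. It is zero if the entropy rate of the source is below that of the key, and infinite if it is above. If the two rates are equal, perfect secrecy is possible if and only if the source is isomorphic to a Bernoulli shift. More precisely, the least leakage is then $\log p$ if the source is isomorphic to the product of a Bernoulli shift and a cycle of length $p$, and is infinite otherwise. For a source that is not Bernoulli, we further show that perfect secrecy with a key surplus $\epsilon$ forces the receiver to read a key window of length at least of order $1/\epsilon$. For a memoryless source with the entropy of the key, we construct a deterministic, perfectly secret cipher whose windows have variable but almost surely finite length. In the same situation, ciphers of block length $n$ leak at least order $\sqrt n$ bits, unless both laws are uniform on their supports.
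\end{abstract}

\section{Introduction}

Shannon \cite{Shannon} proved that a cipher can conceal a source completely only if the key supplies entropy at least as fast as the source does. He also observed that compression followed by a one-time pad approaches this limit. His theory has since been extended to lossy reproduction \cite{Yamamoto}, individual sequences \cite{Merhav}, delay constraints \cite{KaspiMerhav}, and error-free systems that recycle unused key \cite{Ho}. In asymptotic results of this kind the optimal key rate is a limit or an infimum. They do not tell us whether a given key whose entropy rate \emph{equals} that of the source is enough.

The variable-length framework of Oohama and Santoso \cite{OS} raises exactly this question. There the key is a prescribed memoryless process with one symbol per source symbol, decryption errors are forbidden, and the unnormalized mutual information between plaintext and ciphertext must not exceed a constant $\delta$. For memoryless sources they showed that secure communication is possible if $H(X)<H(K)$ and impossible if $H(X)>H(K)$, for every $\delta>0$. Their two bounds disagree on the boundary $H(X)=H(K)$, and they left more general sources for future work.

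In this paper we treat the boundary and general ergodic sources together. On the boundary, block ciphers generally fail even for memoryless sources, because a surplus of key in one block cannot cover a shortage in the next. We therefore allow all stationary ciphers, the counterpart for encryption of the nonblock source codes of \cite{GNO}. For every finite-alphabet stationary ergodic source and every independent memoryless key, we determine the least total leakage and the optimal ciphertext rate.

On the boundary the answer is not determined by entropy. Perfect secrecy is possible exactly when the source is isomorphic to a Bernoulli shift in the sense of Ornstein \cite{Ornstein}. The least leakage takes only the values $0,\log2,\log3,\ldots,\infty$, so the independence of $\delta$ found in \cite{OS} breaks down. We also determine when Shannon's bound on the equivocation rate is attained, and show that the obstruction on the boundary forces long decryption windows near it. For memoryless sources on the boundary we find the optimal order of the tail of the decryption window, and we close the gap left in \cite{OS}. Unlike the ciphers of \cite{OS}, ours depend on the laws of the source and the key.

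The proofs use several theorems of ergodic theory, which we state where they are needed. The main step of the direct part is a one-time pad for memoryless processes of arbitrary real entropy. We build it from the codes of Keane and Smorodinsky \cite{KS} and the bracket matching of Meshalkin \cite{Meshalkin}. The converse starts from the fact that a cipher which wastes no key has a ciphertext independent of the key; a one-shot form of this appears in \cite{Ho}. We then use Marton's inequality \cite{Marton} to obtain a conditional, quantitative analogue of Ornstein's theorem on factors of Bernoulli shifts, and conclude with Thouvenot's criterion \cite{Th1,Th2}. We know of no earlier work that relates the equality case of Shannon's condition to the Bernoulli property.

\section{Secure Stationary Lossless Source Coding}

\subsection{Preliminaries}

\head{Source of Information and Key}
A process is a two-sided stationary sequence $\bA=\{A_t\}_{t\in\mathbb Z}$. Alphabets are finite, except that a ciphertext may take values in any standard Borel space. We write $A_i^j=(A_i,\ldots,A_j)$ and denote the shift by $T$. The source $\bX$, with alphabet $\mathcal X$, and the key $\bK$ are ergodic processes, independent of each other. Memoryless means i.i.d., and includes constant processes.

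\head{Stationary Codes}
A process $\bY$ is a \emph{factor} of $\bA$ if $Y_t=f(T^t\bA)$ almost surely for some measurable $f$. The code is \emph{finitary} if, almost surely, $Y_0$ is determined by a finite window $A_{-w}^{w}$, where $w$ may depend on $\bA$. We write $\bA\cong\bY$, and call the processes \emph{isomorphic}, if an almost surely invertible code carries the law of $\bA$ to that of $\bY$. An isomorphism is finitary if it and its inverse are. Compositions of finitary codes are finitary. The notation $\bA\times\bY$ stands for a pair of independent processes.

A \emph{B-process}, or Bernoulli source, is a process isomorphic to a memoryless one. Mixing finite Markov chains and all their factors are B-processes \cite{Ornstein}. The \emph{cycle} $\cyc_p$ is the process $\{\theta+t \bmod p\}_{t\in\mathbb Z}$ with $\theta$ uniform on $\mathbb Z_p$.

\head{Other Notation}
Logarithms are binary, $h$ is the binary entropy function, and $[a]^+=\max\{a,0\}$. The entropy rate of $\bA$ is $\Hb(\bA)$. For jointly stationary processes we use the conditional entropy rate
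\begin{equation}
\Hb(\bA|\bC)=\lim_{n\to\infty}\frac{H(A_1^n|\bC)}{n}=\inf_n\frac{H(A_1^n|\bC)}{n}
\label{eq:inf}
\end{equation}
and its standard properties \cite{Glasner}
\begin{align}
&H(A_1^n|A_{-\infty}^0,\bC)=n\Hb(\bA|\bC),\label{eq:past}\\
&\Hb(\bA|\bC)\le\Hb(\bY|\bC)+\Hb(\bA|\bY,\bC).\label{eq:chain}
\end{align}
For laws $\mu,\nu$ on $\mathcal X^n$, $\db(\mu,\nu)$ is the minimum, over their couplings, of the expected fraction of coordinates that disagree. It is a metric and is convex in each argument.

\subsection{Basic System Description}

A \emph{stationary cipher}, or simply a cipher, operates as follows.
\begin{itemize}
\item[1)] {\it Encryption:} From $(\bK,\bX)$, and possibly private randomness, the sender forms a ciphertext $\bC$ such that $(\bX,\bK,\bC)$ is jointly stationary.
\item[2)] {\it Transmission:} The receiver obtains $\bK$ and $\bC$. The adversary obtains all of $\bC$.
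\item[3)] {\it Decryption:} A stationary code $\Psi$ recovers $\bX=\Psi(\bK,\bC)$ almost surely.
\end{itemize}
The cipher is \emph{deterministic} if $\bC=\Phi(\bK,\bX)$ is a finite-alphabet factor of $(\bK,\bX)$. It is \emph{finitary} if, in addition, $\Phi$ and $\Psi$ are finitary. A block cipher of \cite{OS}, applied to consecutive blocks with a uniformly random public phase, is a stationary cipher.

We measure how much of the key the receiver must read by
\begin{align*}
e_w&:=\min_g\Pr\{X_0\ne g(K_{-w}^w,\bC)\},\\
N&:=\inf\Bigl\{w\ge0:\max_x\Pr\{X_0=x|K_{-w}^w,\bC\}=1\Bigr\}.
\end{align*}
By martingale convergence, $e_w\to0$ as $w\to\infty$ for every cipher. The window $N$ may be infinite.

\subsection{Problem Set Up}

\head{Security Criterion}
The \emph{total leakage} and the \emph{leakage rate} of a cipher are
\begin{align*}
\Delta&:=I(\bX;\bC)=\sup_n I(X_1^n;\bC),\\
\Db&:=\lim_{n\to\infty}\frac1nI(X_1^n;\bC)=\Hb(\bX)-\Hb(\bX|\bC).
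\end{align*}
Perfect secrecy means $\Delta=0$. Note that $\Delta<\infty$ implies $\Db=0$.

The \emph{rate} of a cipher with a finite ciphertext alphabet is $\Hb(\bC)$. A lossless variable-length code can send $\bC$ at an average length per symbol arbitrarily close to this value, without further leakage.

\begin{definition}
Let $\delta\in[0,\infty)$. We call $R$ $\delta$-admissible if for each $\gamma>0$ some cipher has rate at most $R+\gamma$ and $\Delta\le\delta$. We write $R_{\rm s,inf}(\delta|\bX,\bK)$ for the infimum of such $R$, with $\inf\emptyset=\infty$.
\end{definition}

In this setting Shannon's bounds read as follows.

\begin{proposition}\label{pr:shannon}
Every cipher satisfies
\begin{equation}
\Db\ge[\Hb(\bX)-\Hb(\bK)]^+ .\label{eq:shannon}
\end{equation}
If its ciphertext alphabet is finite, its rate is at least $\Hb(\bX)$.
\end{proposition}

{\it Proof:} Since $\Hb(\bX|\bK,\bC)=0$, (\ref{eq:chain}) gives both $\Hb(\bX|\bC)\le\Hb(\bK)$ and $\Hb(\bX)=\Hb(\bX|\bK)\le\Hb(\bC)$. \hfill\IEEEQED

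\section{Main Results}

The direct part holds for every ergodic key.

\begin{theorem}[Direct Coding Theorem]\label{th:direct}
\mbox{}
\begin{itemize}
\item[a)] Let $\Hb(\bX)<\Hb(\bK)$ and $\gamma>0$. There is a deterministic cipher with $\Delta=0$ and rate at most $\Hb(\bX)+\gamma$.
\item[b)] Let $\bX$ and $\bK$ be memoryless with equal entropies. There is a finitary cipher with $\Delta=0$ whose ciphertext is memoryless with that same entropy.
\item[c)] Let $\bX\cong\bB\times\bZ$, where $\bB$ is memoryless and $\Hb(\bB)\le\Hb(\bK)$. There is a deterministic cipher with rate $\Hb(\bX)$ and $\Db=\Hb(\bZ)$. If $\bZ=\cyc_p$, it has $\Delta\le\log p$.
\end{itemize}
\end{theorem}

We prove Theorem \ref{th:direct} in Section \ref{sec:direct}. The next theorem shows that on the boundary the decomposition in part c) is necessary, even for randomized ciphers of unlimited rate.

\begin{theorem}[Converse Coding Theorem]\label{th:converse}
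Let $\bK$ be a B-process with $\Hb(\bK)=\Hb(\bX)$. If a cipher has $\Db=0$, then $\bX\cong\bB\times\bZ$, where $\bB$ is memoryless and $\bZ$ is a factor of $\bX$ with $\Hb(\bZ)=0$. Moreover, $\bZ$ is almost surely a function of the ciphertext alone.
\end{theorem}

We prove Theorem \ref{th:converse} in Section \ref{sec:converse}. Set $p(\bX):=p$ if $\bX\cong\bB\times\cyc_p$ for some memoryless $\bB$, and $p(\bX):=\infty$ if there is no such $p$. The value $p$ is unique, since the eigenvalues of the shift are then the $p$-th roots of unity. Define
\[
\Delta^*(\bX,\bK):=\begin{cases}
0&\text{if }\Hb(\bX)<\Hb(\bK),\\
\log p(\bX)&\text{if }\Hb(\bX)=\Hb(\bK),\\
\infty&\text{if }\Hb(\bX)>\Hb(\bK).
\end{cases}
\]
Together, the two theorems give our main result.

\begin{theorem}\label{th:main}
Let $\bX$ be ergodic, and let $\bK$ be memoryless or, more generally, a B-process.
\begin{itemize}
\item[a)] The minimum of $\Delta$ over all stationary ciphers is $\Delta^*(\bX,\bK)$, and a deterministic cipher attains it. Furthermore,
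\[
R_{\rm s,inf}(\delta|\bX,\bK)=\begin{cases}\Hb(\bX)&\text{if }\delta\ge\Delta^*(\bX,\bK),\\ \infty&\text{otherwise.}\end{cases}
\]
In particular, when $\Hb(\bX)=\Hb(\bK)$, perfect secrecy is possible if and only if $\bX$ is a B-process.
\item[b)] Some stationary cipher attains equality in (\ref{eq:shannon}) if and only if either $\Hb(\bX)\ne\Hb(\bK)$, or $\bX\cong\bB\times\bZ$ with $\bB$ memoryless and $\Hb(\bZ)=0$.
\end{itemize}
\end{theorem}

We prove Theorem \ref{th:main} in Section \ref{sec:main}. The following examples all lie on the boundary.
\begin{itemize}
\item[1.] An irreducible Markov chain of period $p$ has $p(\bX)=p$ \cite{ASS}. With a memoryless key of equal entropy, secure communication is possible exactly when $\delta\ge\log p$. Thus the strong converse property fails on the boundary.
\item[2.] Let $X_t$ record the step of a simple random walk on $\mathbb Z$ and the color of its current site, the sites being colored by fair coins. This source has entropy rate one, has no nontrivial factor of zero entropy, and is not a B-process \cite{Kalikow}. With one fair key bit per symbol, every cipher has $\Db>0$. With any larger key entropy, perfect secrecy is possible.
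\item[3.] The assumption on the key cannot be dropped. Fix an irrational $a$. Let $X_t$ consist of a fair bit and the indicator that $\theta+ta \bmod 1$ lies in $[0,1/2)$, with $\theta$ uniform. Then $p(\bX)=\infty$, so every cipher with a memoryless key of entropy one has $\Delta=\infty$. Now let $\bK$ be an independent copy of $\bX$, with phase $\theta'$. The indicators determine the phases. Sending the sum of the bits modulo 2 and the indicators for $\theta+\theta'+2ta$ gives $\Delta=0$.
\end{itemize}

We next show that the obstruction is also felt near the boundary, and by receivers that tolerate errors.

\begin{theorem}\label{th:near}
Let $\bX$ be ergodic and not a B-process. There is $b>0$, depending only on the law of $\bX$, with the following property. For every memoryless key with $\epsilon:=\Hb(\bK)-\Hb(\bX)>0$ and every stationary cipher with $\Delta=0$,
\[
e_w\ge b\quad\text{for all }1\le w\le b^2/\epsilon .
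\]
\end{theorem}

We prove Theorem \ref{th:near} in Section \ref{sec:converse}. For a B-process, in contrast, Theorem \ref{th:main} gives $\Delta=0$ and $e_w\to0$ already at $\epsilon=0$.

Our last theorem concerns memoryless $\bX$ and $\bK$ with marginals $p_X$ and $p_K$. Set
\[
V:=\mathrm{Var}[\log p_X(X_0)]+\mathrm{Var}[\log p_K(K_0)].
\]

\begin{theorem}\label{th:dms}
Let $\bX$ and $\bK$ be memoryless with equal entropies and $V>0$.
\begin{itemize}
\item[a)] If $X_1^n$ is determined by $K_1^n$ and a block ciphertext $C^{(n)}$, then
$I(X_1^n;C^{(n)})\ge(1-o(1))\sqrt{nV/(2\pi)}$.
\item[b)] Every stationary cipher with $\Delta<\infty$ satisfies
\[
\liminf_{n\to\infty}\frac{\E[\min\{N,n\}]}{\sqrt n}\ge\frac{\sqrt{V/(2\pi)}}{2\log|\mathcal X|}.
\]
In particular, $\Pr\{N>n\}$ is not $o(n^{-1/2})$.
\item[c)] There is a randomized stationary cipher with ciphertext alphabet $[0,1)$ and causal encryption and decryption, for which $\Delta=0$ and $\Pr\{N>n\}=O(n^{-1/2})$.
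\end{itemize}
\end{theorem}

We prove Theorem \ref{th:dms} in Section \ref{sec:dms}. If the entropies are equal and $V=0$, then $p_X$ and $p_K$ are uniform on supports of equal size, and the ordinary one-time pad applies. Part a) therefore settles the case left open in \cite{OS}: on the boundary, the optimal block rate defined there is $H(X)$ if $V=0$ and $\infty$ otherwise.

Part b) is modeled on the bound of Harvey and Peres \cite{HP} for finitary codes; see also \cite{Gabor}. Their bound needs the two variances to differ. Under secrecy the variances add, so ours applies even when $p_X=p_K$.

\section{Proofs of Theorems \ref{th:direct}--\ref{th:dms}}

\subsection{Proof of Theorem \ref{th:direct}}\label{sec:direct}

We rely on the following published results.

\begin{proposition}\label{pr:known1}
\mbox{}
\begin{itemize}
\item[a)] (Sinai \cite{Sinai}) An ergodic process has as a factor every memoryless process of no larger entropy rate.
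\item[b)] (Keane and Smorodinsky \cite{KS}) Memoryless processes of equal entropy are finitarily isomorphic.
\item[c)] (Abramov \cite{Abramov}) For an ergodic process $\bA$, the first-return map to an event of probability $\alpha>0$ is ergodic and has entropy $\Hb(\bA)/\alpha$.
\item[d)] (Krieger \cite{Krieger}) An invertible ergodic transformation of a standard probability space with entropy less than $\log m$ is isomorphic to a process on $m$ letters.
\item[e)] (Austin \cite{Austin}) For every ergodic $\bX$ and $\gamma>0$, we have $\bX\cong\bB\times\bZ$ with $\bB$ memoryless and $\Hb(\bZ)<\gamma$.
\end{itemize}
\end{proposition}

\head{Choices of Parameters}
For $\beta>0$ and an integer $m>2^\beta$, set
\[
\alpha:=\beta/\log m,\qquad\eta:=h(\alpha).
\]
For fixed $\beta$, $\eta\to0$ as $m\to\infty$. A \emph{marker process} $\bM$ is a memoryless binary process with $\Pr\{M_t=1\}=\alpha$. Site $t$ is \emph{marked} if $M_t=1$. A \emph{load on $\bM$} is a process $\bU$ that is blank at unmarked sites and, given $\bM$, has independent uniform symbols of $\mathbb Z_m$ at marked sites. A load determines its markers, and it is memoryless with entropy $\eta+\beta$. Sequences with the same blanks are added and subtracted site by site in $\mathbb Z_m$.

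The matching in the next lemma is that of Meshalkin \cite{Meshalkin}.

\begin{lemma}\label{lem:bracket}
Let $\{(a_t,b_t)\}$ be an ergodic process of bounded nonnegative integers with $\E[a_0]=\E[b_0]$. At each site $t$ write $a_t$ opening brackets followed by $b_t$ closing brackets. Almost surely, the usual pairing matches every bracket, and each pair is determined by the finite segment that it spans.
\end{lemma}

We prove Lemma \ref{lem:bracket} in Appendix \ref{apd:bracket}. The following lemma is the main step. It turns a memoryless process of arbitrary entropy into a uniform element of a group that depends on the markers. Without the word ``finitary'' it would follow from Thouvenot's relative isomorphism theory \cite{Th1}.

\begin{lemma}\label{lem:group}
Assume $\eta<\beta/2$. Let $\bM$ be a marker process, and $\bA$ an independent memoryless process of entropy $2\beta$. There is a finitary isomorphism $(\bM,\bA)\mapsto(\bM,\sigma_{\bM}(\bA))$ such that $\sigma_{\bM}(\bA)$ is a pair of loads on $\bM$, conditionally independent given $\bM$.
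\end{lemma}

{\it Proof:} In this proof all processes are jointly stationary with $\bM$, and $\times$ denotes conditional independence given $\bM$. The sign $\simeq$ denotes a finitary isomorphism that may read $\bM$ and leaves it unchanged. Such a map may be applied to some components of a product while the others are kept. Let $\bB(a)$ denote any memoryless process of entropy $a$ independent of $\bM$, and $\bU$ a load on $\bM$. Proposition \ref{pr:known1} b) gives
\begin{equation}
\bB(a+a')\simeq\bB(a)\times\bB(a').\label{eq:split}
\end{equation}

We first show that
\begin{equation}
\bB(\eta+\beta)\simeq\bB(\eta)\times\bU.\label{eq:move1}
\end{equation}
Code the left side into a load on a second marker process $\bM'$, independent of $\bM$. Apply Lemma \ref{lem:bracket} with $a_t=M'_t$ and $b_t=M_t$, and move each symbol of the load to its partner site. Given $(\bM,\bM')$, the moved symbols are independent and uniform. We thus obtain $\bM'\times\bU$. The move and its inverse are finitary, which proves (\ref{eq:move1}).

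We next show that, for some finite-alphabet process $\bY$,
\begin{equation}
\bU\simeq\bB(\eta)\times\bY.\label{eq:move2}
\end{equation}
Let $\ell:=\lceil1/\alpha\rceil$, so that $\ell\eta\le2\eta/\alpha<\log m$. Read along the marked sites, $\bU$ is a memoryless uniform sequence independent of $\bM$. By Proposition \ref{pr:known1} b), we may recode this sequence so that each marked site carries $\ell$ independent bits of mean $\alpha$ and an independent symbol of entropy $\log m-\ell\eta$. This code commutes with the shift, so it does not matter where the enumeration of marked sites starts.

The variable $\sum_{j\ge1}2^{-j}M_{t+j}$ has a continuous distribution function and is independent of $M_t$. Hence we can fix a threshold such that the indicator $J_t$ that this variable lies below it has mean $1/(\ell\alpha)$. This indicator is a finitary function of $\bM$. Apply Lemma \ref{lem:bracket} with $a_t=\ell M_tJ_t$ and $b_t=1$. Move the $\ell$ bits of each site with $M_tJ_t=1$ to their partner sites, and let $\bY$ be everything that is not moved. Each site receives exactly one bit. The matching depends only on $\bM$. Therefore, given $\bM$, the received bits are memoryless with mean $\alpha$ and are independent of $\bY$. All steps and their inverses are finitary, which proves (\ref{eq:move2}).

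We now have the following chain of isomorphisms:
\begin{align*}
\bB(2\beta)&\step{a}{\simeq}\bB(\beta-\eta)\times\bB(\eta+\beta)
\step{b}{\simeq}\bB(\beta)\times\bU\\
&\step{c}{\simeq}\bB(\beta)\times\bB(\eta)\times\bY
\step{d}{\simeq}\bU\times\bB(\eta)\times\bY\\
&\step{e}{\simeq}\bU\times\bU.
\end{align*}
Step (a) is (\ref{eq:split}). Steps (b) and (d) combine (\ref{eq:split}) and (\ref{eq:move1}). Step (c) is (\ref{eq:move2}), and step (e) is its inverse. \hfill\IEEEQED

\head{Encryption Scheme for Part a)}
Choose $\beta$, and then a large $m$, such that
\[
\Hb(\bX)+\eta<\beta,\quad \beta+\eta<\min\{\Hb(\bK),\Hb(\bX)+\gamma\}.
\]
By Proposition \ref{pr:known1} a), the key has a factor $\bU$ that is a load on a marker process $\bM$. The pair $(\bX,\bM)$ is ergodic, being the product of an ergodic and a mixing process. Its first-return map to $\{M_0=1\}$ has entropy $(\Hb(\bX)+\eta)/\alpha<\log m$. By Proposition \ref{pr:known1} d), this map has a generating partition labeled by $\mathbb Z_m$.

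Let $Y_t$ be the label of $T^t(\bX,\bM)$ if $t$ is marked, and a blank otherwise. Since the partition generates, $\bX$ is a factor of $\bY$. Set $\bC:=\bY+\bU$. The receiver subtracts $\bU$ and recovers $\bX$. Given $(\bX,\bM)$, the symbols of $\bC$ at the marked sites are independent and uniform. Since $\bM$ is independent of $\bX$, $\bC$ is a load independent of $\bX$. Hence $\Delta=0$ and the rate is $\beta+\eta$.

\head{Encryption Scheme for Part b)}
The case of zero entropy is trivial. Otherwise let $\beta:=\Hb(\bX)/4$ and choose $m$ with $\eta<\beta/2$. Fix the law $\mu$ of a memoryless process of entropy $2\beta$ whose symbols have a bit of mean $\alpha$ as their first coordinate. Let $\rho$ extract the marker process formed by these bits. With $\sigma$ from Lemma \ref{lem:group}, define
\[
\bA\oplus_{\bM}\bA':=\sigma_{\bM}^{-1}\bigl(\sigma_{\bM}(\bA)+\sigma_{\bM}(\bA')\bigr),
\]
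and define $\ominus_{\bM}$ in the same way by subtraction.

Suppose that $\bM,\bA,\bA'$ are independent and that $\bA,\bA'$ have law $\mu$. Given $\bM$, the element $\sigma_{\bM}(\bA')$ is uniform on a compact group, so its law is invariant under translation. Consequently:
\begin{itemize}
\item[i)] $\bA\oplus_{\bM}\bA'$ has conditional law $\mu$ given any $\sigma$-field that determines $(\bM,\bA)$ and is independent of $\bA'$;
\item[ii)] $(\bA\oplus_{\bM}\bA')\ominus_{\bM}\bA'=\bA$ almost surely.
\end{itemize}
In these formulas $\sigma$ and $\sigma^{-1}$ are applied only to inputs having the laws in Lemma \ref{lem:group}. Both operations are therefore defined almost surely and are finitary.

It remains to supply the markers, although no randomness is left over for them. By Proposition \ref{pr:known1} b), code $\bX$ into $(\bX',\bX'')$ and $\bK$ into $(\bK',\bK'')$, four independent processes of law $\mu$. Set $\bC:=(\bC',\bC'')$, where
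\[
\bC':=\bX'\oplus_{\rho(\bK'')}\bK',\qquad
\bC'':=\bX''\oplus_{\rho(\bC')}\bK''.
\]
By i), $\bC'$ has law $\mu$ given $(\bX,\bK'')$. Thus $\bX$, $\bK''$ and $\bC'$ are mutually independent, and i) applies again: $\bC''$ has law $\mu$ given $(\bX,\bC')$. Hence $\bC$ is independent of $\bX$ and is memoryless with entropy $4\beta$. The receiver knows both marker processes and decrypts by ii). All the codes used are finitary.

\head{Encryption Scheme for Part c)}
Identify $\bX$ with $(\bB,\bZ)$. By Proposition \ref{pr:known1} a), the key has a memoryless factor of entropy $\Hb(\bB)$. Use it to encrypt $\bB$ by part b), call the result $\bC^*$, and send $\bC:=(\bC^*,\bZ)$. The process $\bC^*$ is independent of $\bB$, and $(\bB,\bC^*)$ is independent of $\bZ$. So $\bC^*$ is independent of $\bX$, and $I(X_1^n;\bC)=I(X_1^n;\bZ)$ for all $n$. This gives $\Db=\Hb(\bX)-\Hb(\bX|\bZ)=\Hb(\bZ)$, and $\Delta\le\log p$ if $\bZ=\cyc_p$. The rate is $\Hb(\bB)+\Hb(\bZ)=\Hb(\bX)$. \hfill\IEEEQED

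\subsection{Proofs of Theorems \ref{th:converse} and \ref{th:near}}\label{sec:converse}

We write $P_{A|\mathcal H}$ for the conditional law of $A$ given $\mathcal H$, regarded as a random measure. We rely on three further published results.

\begin{proposition}\label{pr:known2}
Let $\bX$ be ergodic.
\begin{itemize}
\item[a)] (Pinsker's factor, see \cite{Glasner}, combined with \cite{Krieger}) The tail $\sigma$-field $\bigcap_t\sigma(X_{-\infty}^t)$ is generated, up to null sets, by a finite-alphabet factor of $\bX$ with zero entropy rate.
\item[b)] (Thouvenot \cite{Th1,Th2}; see \cite[Sec.~1]{AGTW}) Let $\bZ$ be a factor of $\bX$ such that
\[
\lim_{n\to\infty}\E\,\db\bigl(P_{X_1^n|\past,\bZ},P_{X_1^n|\bZ}\bigr)=0.
\]
Then $\bX$ has a memoryless factor $\bB$, independent of $\bZ$, such that $(\bB,\bZ)$ determines $\bX$. For constant $\bZ$ this is Ornstein's very weak Bernoulli criterion \cite{Ornstein}.
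\item[c)] (Marton \cite{Marton}) Let $Q$ be a product law on a product of $q$ finite sets. Any law $P$ on the same space can be coupled with $Q$ so that the expected number of disagreeing coordinates is at most $\sqrt{(\ln2)\,qD(P\|Q)/2}$.
\end{itemize}
\end{proposition}

Conditioning each $X_t$ on the largest key window centered at $t$ inside $\{1,\ldots,n\}$, we obtain for every cipher
\begin{equation}
H(X_1^n|K_1^n,\bC)\le2\sum_{j=0}^{n-1}H(X_0|K_{-j}^j,\bC)=o(n).\label{eq:window}
\end{equation}
The last equality holds because the summands tend to $H(X_0|\bK,\bC)=0$. Both theorems rest on the next lemma.

\begin{lemma}\label{lem:transport}
Let $\bK$ be memoryless. For any cipher, set $\epsilon:=\Hb(\bK)-\Hb(\bX|\bC)\ge0$. Then for every $w\ge1$,
\[
\limsup_{n\to\infty}\E\,\db\bigl(P_{X_1^n|\past,\bC},P_{X_1^n|\bC}\bigr)\le2e_w+4\sqrt{w\epsilon}.
\]
\end{lemma}

{\it Proof:} Let $\mathcal H$ be either $\sigma(\past,\bC)$ or $\sigma(\bC)$. Then
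\begin{align*}
H(K_1^n|\mathcal H)&\ge H(K_1^n|\past,\bC)\\
&\step{a}{\ge}H(X_1^n|\past,\bC)-H(X_1^n|K_1^n,\bC)\\
&\step{b}{=}n\Hb(\bX|\bC)-o(n).
\end{align*}
Step (a) uses the chain rule and drops $\past$ from the last condition. Step (b) uses (\ref{eq:past}) and (\ref{eq:window}). Since the key is memoryless,
\[
\E\,D(P_{K_1^n|\mathcal H}\|p_K^n)=n\Hb(\bK)-H(K_1^n|\mathcal H)\le n\epsilon+o(n).
\]
Divide $\{1,\ldots,n\}$ into $q=\lceil n/(2w)\rceil$ intervals of length at most $2w$, and regard the key on each interval as one coordinate. Apply Proposition \ref{pr:known2} c) conditionally on $\mathcal H$, and then Jensen's inequality. We obtain $\widetilde K_1^n$, with conditional law $p_K^n$ given $\mathcal H$, such that the expected number of intervals on which $\widetilde K_1^n$ and $K_1^n$ differ is at most
\[
\sqrt{q(n\epsilon+o(n))/2}=\frac n2\sqrt{\epsilon/w}+o(n).
\]
Each interval meets at most $4w$ of the windows $[t-w,t+w]$. The expected number of windows on which the two keys differ is therefore at most $2n\sqrt{w\epsilon}+o(n)$.

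Let $g$ attain $e_w$. For $w<t\le n-w$ set $\widetilde X_t:=g(\widetilde K_{t-w}^{t+w},T^t\bC)$, and put a fixed letter at the other $2w$ positions. Let $\nu_{\bC}$ be the conditional law of $\widetilde X_1^n$ given $\mathcal H$. It depends only on $\bC$ and is the same for both choices of $\mathcal H$. Away from those $2w$ positions, $\widetilde X_t\ne X_t$ requires that the key windows differ or that $g$ errs on the true key. Hence
\[
\E\,\db(P_{X_1^n|\mathcal H},\nu_{\bC})\le e_w+2\sqrt{w\epsilon}+o(1).
\]
The lemma follows from the triangle inequality. \hfill\IEEEQED

{\it Proof of Theorem \ref{th:converse}:} Replacing the key by an isomorphic process changes neither $\bX$ nor $\bC$, so we may assume that $\bK$ is memoryless. By hypothesis,
\begin{equation}
\Hb(\bX|\bC)=\Hb(\bX)=\Hb(\bK).\label{eq:equal}
\end{equation}
Let $\bZ$ be the factor in Proposition \ref{pr:known2} a).

\head{The Ciphertext Reveals $\bZ$}
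We have
\[
\Hb(\bK|\bC,\bZ)\step{a}{\ge}\Hb(\bX|\bC,\bZ)\step{b}{\ge}\Hb(\bX|\bC)=\Hb(\bK).
\]
Step (a) uses (\ref{eq:chain}) and exact decryption. Step (b) uses (\ref{eq:chain}) and $\Hb(\bZ)=0$. By (\ref{eq:inf}), $H(K_1^n|\bC,\bZ)\ge n\Hb(\bK)=H(K_1^n)$ for every $n$. By stationarity, $\bK$ is thus independent of $(\bC,\bZ)$. It follows that $H(Z_0|\bC)=H(Z_0|\bC,\bK)=0$, so $\bZ$ is a function of $\bC$.

\head{The Ciphertext Reveals Nothing Else}
By (\ref{eq:past}) and (\ref{eq:equal}), $I(X_{t+1}^{t+n};\bC|X_{-\infty}^t)=0$ for all $t$ and $n$. For every event $G\in\sigma(\bC)$ this means
\[
\Pr\{G|X_{-\infty}^{t+n}\}=\Pr\{G|X_{-\infty}^t\}.
\]
Let $n\to\infty$ and then $t\to-\infty$. Martingale convergence gives $\Pr\{G|\bX\}=\Pr\{G|\bZ\}$, so $\bX$ and $\bC$ are conditionally independent given $\bZ$. Since $\bC$ determines $\bZ$,
\begin{equation}
P_{X_1^n|\bC}=P_{X_1^n|\bC,\bZ}=P_{X_1^n|\bZ}.\label{eq:posterior}
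\end{equation}

\head{Decomposition of the Source}
The law $P_{X_1^n|\past,\bZ}$ is the conditional mean of $P_{X_1^n|\past,\bC}$ given $(\past,\bZ)$. Convexity of $\db$ and (\ref{eq:posterior}) yield
\begin{align*}
&\E\,\db\bigl(P_{X_1^n|\past,\bZ},P_{X_1^n|\bZ}\bigr)\\
&\quad\le\E\,\db\bigl(P_{X_1^n|\past,\bC},P_{X_1^n|\bC}\bigr).
\end{align*}
By (\ref{eq:equal}), Lemma \ref{lem:transport} applies with $\epsilon=0$. The limit superior of the right side is thus at most $2e_w$ for every $w$, and hence is zero. Proposition \ref{pr:known2} b) gives $\bX\cong\bB\times\bZ$. \hfill\IEEEQED

{\it Proof of Theorem \ref{th:near}:} Define $b$ by
\[
6b:=\limsup_{n\to\infty}\E\,\db\bigl(P_{X_1^n|\past},P_{X_1^n}\bigr).
\]
Since $\bX$ is not a B-process, Proposition \ref{pr:known2} b) with constant $\bZ$ shows that $b>0$. If $\Delta=0$, conditioning on $\bC$ changes neither of these two laws, and $\Hb(\bX|\bC)=\Hb(\bX)$. Lemma \ref{lem:transport} then gives $6b\le2e_w+4\sqrt{w\epsilon}$. For $w\le b^2/\epsilon$ this implies $e_w\ge b$. \hfill\IEEEQED

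\subsection{Proof of Theorem \ref{th:main}}\label{sec:main}

\head{Part a)}
Off the boundary, all claims follow from Proposition \ref{pr:shannon} and Theorem \ref{th:direct} a). Let $\Hb(\bX)=\Hb(\bK)$. If $p(\bX)<\infty$, Theorem \ref{th:direct} c) gives a deterministic cipher of rate $\Hb(\bX)$ with $\Delta\le\log p(\bX)$. By Proposition \ref{pr:shannon}, no cipher has a smaller rate.

Conversely, let a cipher have $\Delta<\infty$. Then $\Db=0$, so Theorem \ref{th:converse} applies. The process $\bZ$ is a function of $\bX$ and also of $\bC$. Hence $H(Z_{-n}^n)\le\Delta$ for all $n$, and some value of $Z_{-n}^n$ has probability at least $2^{-\Delta}$. By compactness, the law of $\bZ$ has an atom. The orbit of this atom is finite by stationarity, and has full measure by ergodicity. If it has $p$ points, then $\bZ\cong\cyc_p$, so $p(\bX)=p$ and
\[
\log p=\lim_{n\to\infty}H(Z_{-n}^n)\le\Delta.
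\]

\head{Part b)}
If $\Hb(\bX)<\Hb(\bK)$, use Theorem \ref{th:direct} a). If the rates are equal, use Theorem \ref{th:direct} c) and Theorem \ref{th:converse}. If $\Hb(\bX)>\Hb(\bK)$, Proposition \ref{pr:known1} e) gives $\bX\cong\bB\times\bZ$ with $\Hb(\bB)>\Hb(\bK)$. Split $\bB$ into independent memoryless processes $\bB'$ and $\bB''$ with $\Hb(\bB')=\Hb(\bK)$. Theorem \ref{th:direct} c), applied to $\bB'\times(\bB''\times\bZ)$, gives $\Db=\Hb(\bX)-\Hb(\bK)$. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{th:dms}}\label{sec:dms}

We discard letters of probability zero. Set $S_0:=0$ and
\[
S_n:=\sum_{t=1}^n\log\frac{p_X(X_t)}{p_K(K_t)},\qquad
\Pi_n:=\prod_{t=1}^n\bigl[1-2^{-S_t}\bigr]^+ .
\]
The walk $S_n$ has bounded i.i.d.\ increments of mean zero and variance $V>0$. We need two lemmas, which are proved in Appendices \ref{apd:oneshot} and \ref{apd:walk}.

\begin{lemma}\label{lem:oneshot}
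For finite-valued random variables $A,B$ and any random variable $C$,
\[
I(A;C)+H(A|B,C)\ge\E\left[\log\frac{p_B(B)}{p_A(A)}\right]^+-1.
\]
\end{lemma}

\begin{lemma}\label{lem:walk}
There is $c>0$ such that $\E[\Pi_n]\ge c/\sqrt n$ for all large $n$.
\end{lemma}

\head{Lower Bounds}
Apply Lemma \ref{lem:oneshot} to $A=X_1^n$ and $B=K_1^n$. The central limit theorem and uniform integrability of $S_n/\sqrt n$ give
\begin{align}
&I(X_1^n;C)+H(X_1^n|K_1^n,C)\notag\\
&\quad\ge\E[-S_n]^+-1=(1-o(1))\sqrt{nV/(2\pi)}.\label{eq:clt}
\end{align}
For $C=C^{(n)}$ the conditional entropy vanishes, which proves part a). For $C=\bC$ the mutual information is at most $\Delta$. Moreover, $H(X_0|K_{-j}^j,\bC)\le\Pr\{N>j\}\log|\mathcal X|$. By (\ref{eq:window}), the conditional entropy in (\ref{eq:clt}) is then at most $2\E[\min\{N,n\}]\log|\mathcal X|$. This proves part b).

\head{Encryption Scheme for Part c)}
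The scheme combines homophonic substitution \cite{Gunther} with the bits-back principle \cite{Hinton}. The receiver synchronizes by coupling from the past \cite{PW}. Order the alphabets, and for $s\in[0,1)$ put
\[
\langle x,s\rangle_X:=\sum_{x'<x}p_X(x')+p_X(x)s.
\]
This is a bijection from $\mathcal X\times[0,1)$ onto $[0,1)$. It carries the product of $p_X$ and the uniform law to the uniform law. Define $\langle k,s\rangle_K$ in the same way. The sender draws i.i.d.\ uniform variables $W_t\in[0,1)$, independent of $(\bX,\bK)$, and transmits
\[
C_t:=\langle X_t,W_t\rangle_X-\langle K_t,W_{t-1}\rangle_K \pmod 1 .
\]
From $(K_t,C_t)$ and the \emph{state} $W_{t-1}$, one can compute $(X_t,W_t)$. The receiver is not given any state.

\head{Evaluation of the Leakage}
The term $\langle K_t,W_{t-1}\rangle_K$ is uniform and independent of $(\bX,W_t^\infty,K_{t+1}^\infty)$. So $C_t$ is uniform given $(\bX,C_{t+1}^\infty)$. Hence $\bC$ is memoryless, uniform and independent of $\bX$, and $\Delta=0$. In the same way, the term $\langle X_t,W_t\rangle_X$ makes $C_t$ uniform given $(\bK,C_{-\infty}^{t-1})$. Hence the pairs $(K_t,C_t)$ are i.i.d.

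\head{Evaluation of the Window}
For $i\le j$, let $G(i,j)$ be the event that every guess of the state at time $i$ yields the same plaintext at times $i+1,\ldots,j$. This event depends only on $(K_t,C_t)$ for $i<t\le j$. When it occurs the common plaintext is correct, because the true state is one of the guesses.

Consider a guess $W_0+u$ at time $0$, where $u\in[-W_0,1-W_0)$. By induction on $t$, it yields the letter $X_t$ and the state $W_t+u2^{-S_t}$ as long as these states remain in $[0,1)$. This is the case for all $u$ up to time $n$ if
\[
W_02^{-S_t}\le W_t\le1-(1-W_0)2^{-S_t},\quad1\le t\le n.
\]
Given $(\bX,\bK,W_0)$, this event has probability $\Pi_n$. Thus
\begin{equation}
\Pr\{G(0,n)\}\ge\E[\Pi_n].\label{eq:survive}
\end{equation}

Fix $n$. Let $F_j$ be the event that $G(-j-i,-j)$ fails for every $1\le i\le n$. For $j<j'$, $G(-j',0)$ implies $G(-j',-j)$. The events $G(-j,0)\cap F_j$, $0\le j\le n$, are therefore disjoint. Also, $G(-j,0)$ and $F_j$ depend on disjoint sets of pairs $(K_t,C_t)$, so they are independent. By stationarity,
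\[
\Pr\{F_0\}\sum_{j=0}^n\Pr\{G(0,j)\}\le1 .
\]
By (\ref{eq:survive}) and Lemma \ref{lem:walk}, $\Pr\{F_0\}=O(n^{-1/2})$. Outside $F_0$, the receiver determines $X_0$ from $(K_t,C_t)$, $-n<t\le0$. Hence decryption is causal and almost surely exact, and $\Pr\{N>n\}=O(n^{-1/2})$. \hfill\IEEEQED

\section{Conclusions}

For stationary ciphers whose key is a B-process, we determined the least total leakage and the optimal rate for every finite-alphabet ergodic source. With such a key, Shannon's condition $\Hb(\bX)\le\Hb(\bK)$ remains sufficient for perfect secrecy at equality exactly when the source is a B-process. This gives Ornstein's class of processes an operational meaning in cryptography.

Two questions remain. The first is the boundary for keys that are not B-processes. The third example in Section III shows that the answer is different there, and the problem is related to the pairwise independent joinings of \cite{dJR}. The second is whether a single deterministic cipher can have both the optimal rate of Theorem \ref{th:direct} b) and the optimal window tail of Theorem \ref{th:dms} c).

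\appendix

\subsection{Proof of Lemma \ref{lem:bracket}}\label{apd:bracket}

An opening bracket is paired with the first later bracket at which the numbers of opening and closing brackets, counted from it, are equal. So each pair is determined by the segment that it spans. Let $n(s,t)$ be the number of pairs that open at site $s$ and close at site $t$. Stationarity gives
\[
\sum_t\E[n(0,t)]=\sum_t\E[n(-t,0)].
\]
Since $\E[a_0]=\E[b_0]$, the expected numbers of unpaired opening and unpaired closing brackets at site $0$ are equal.

Suppose that they are positive. By ergodicity, some unpaired opening bracket then lies to the left of an unpaired closing bracket. The segment between them, endpoints included, contains more opening than closing brackets. Counting backward from the closing bracket, the two numbers must therefore become equal within the segment. This pairs the closing bracket, a contradiction. \hfill\IEEEQED

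\subsection{Proof of Lemma \ref{lem:oneshot}}\label{apd:oneshot}

Let $J$ be the indicator of $\{p_B(B)>p_A(A)\}$. Set $D:=(0,A)$ if $J=0$, and $D:=(1,B)$ if $J=1$. Comparing the law of $D$ with the law that assigns $p_A(a)/2$ to $(0,a)$ and $p_B(b)/2$ to $(1,b)$, we get
\[
H(D)\le1-\E[\log\max\{p_A(A),p_B(B)\}].
\]
Furthermore,
\[
H(A|D,C)=\Pr\{J=1\}H(A|B,C,J=1)\le H(A|B,C).
\]
Insert both bounds in $H(A|C)\le H(D)+H(A|D,C)$, and subtract the result from $H(A)=-\E[\log p_A(A)]$. \hfill\IEEEQED

\subsection{Proof of Lemma \ref{lem:walk}}\label{apd:walk}

Let $\xi$ be an increment of the walk, with $|\xi|\le a$. By strict convexity, $\kappa:=\E[2^{-\xi/2}]-1>0$. Choose $L\ge a+1$ so large that
\[
(y+a)2^{a-y}\le\kappa2^{-y/2}\quad\text{for all }y\ge L-1.
\]
Define $f(y):=[y-L+2^{-y/2}]^+$ for $y\ge0$, and $f(y):=0$ for $y<0$. Then $f(y)\le[y]^+$. If $f(y)>0$, then $y>L-1\ge a$, so $y+\xi>0$ and
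\begin{align*}
&\E\bigl[f(y+\xi)[1-2^{-y-\xi}]^+\bigr]\\
&\quad\ge f(y)+\kappa2^{-y/2}-(y+a)2^{a-y}\ge f(y).
\end{align*}
If $f(y)=0$, the left side is trivially at least $f(y)$. Hence $f(S_n)\Pi_n$ is a submartingale. Its mean is some $c_0>0$ at a large time $n_0$, since with positive probability the first $n_0$ increments all equal a fixed positive value.

Let $\tau:=\min\{t\ge1:S_t\le0\}$. We have $\Pi_n\le1$, and $\Pi_n=0$ unless $\tau>n$. For $n\ge n_0$,
\begin{align*}
c_0^2\le(\E[S_n\Pi_n])^2&\step{a}{\le}\E[\Pi_n]\,\E[S_{\min\{\tau,n\}}^2]\\
&\step{b}{=}\E[\Pi_n]\,V\,\E[\min\{\tau,n\}].
\end{align*}
Step (a) uses the Cauchy--Schwarz inequality, and step (b) is Wald's second identity. For a centered walk of finite positive variance, $\Pr\{\tau>n\}=O(n^{-1/2})$ \cite[Ch.~XII]{Feller}. Hence $\E[\min\{\tau,n\}]=O(\sqrt n)$, which proves the lemma. \hfill\IEEEQED

\end{document}
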